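# UNIFORM EFFICIENCY IN MULTIVARIATE LINEAR REGRESSION WITH HIDDEN DYNAMIC RESPONSES AND UNKNOWN ERROR COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multivariate linear regression, responses with zero coefficients help to estimate the coefficients of the other, dynamic, responses. Oracle results for response selection assume that every dynamic response can be detected. We determine how much of the gain remains when up to $d$ of the $q$ auxiliary responses are dynamic, with coefficients of any size. The target is a scalar contrast, and the error variances have a known bound. The answer is given by $V(t)$, the residual variance of the best adjustment in which no response has weight above $1/t$. For normal errors with partial variances bounded away from zero, and $d\to\infty$, the minimax risk lies asymptotically between the values of $V$ at two points within logarithmic factors of $d$. For normal errors, a fixed number of predictors and $t\gg d\log(eq/d)$, the variance $V(t)$ is attainable for all unknown covariance matrices if and only if $\min(q,q^2/t^2)=o(n)$. The estimator solves one quadratic program, and its guarantee extends to errors with bounded kurtosis in every direction. For normal errors with bounded eigenvalues, a nonvanishing oracle gain is uniformly attainable as $d\to\infty$ only if there are many more than $d^2$ ancillary responses. When there are at most $d$ of them, they may be discarded, whereas under normality discarding the static responses forfeits the entire gain.

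**Key words and phrases:** Adaptive estimation, ancillary response, high-dimensional data, minimax risk, oracle property, response variable selection.

## 1. Introduction

We observe

$$Y_i=\alpha+\beta X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $Y_i\in\mathbb R^r$ and fixed $X_i\in\mathbb R^p$. The errors are independent and identically distributed, with mean zero and positive-definite covariance matrix $\Sigma=\Omega^{-1}$. The centered design matrix $\mathbb X_c$ has rank $p$. The number of responses $r$ may be much larger than $n$.

**Motivation.** Khare and Su (2024) divide the responses into three groups. *Dynamic* responses have nonzero rows in $\beta$. *Ancillary* responses have zero rows and are conditionally dependent on the dynamic ones. The rest are *static*. They show that adjusting for the ancillary responses lowers the variance of the estimated coefficients, that the static responses add nothing, and that a two-step selection procedure has the asymptotic variance of an oracle who knows the groups.

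Their high-dimensional theory assumes a minimum signal size. An investigator who measures thousands of responses may believe that few are affected, but can seldom exclude effects as small as one standard error. Such an effect cannot be detected reliably, and adjusting for the affected response causes a bias of the same order as the hoped-for gain. Three questions follow. How much efficiency can be guaranteed from sparsity alone? Which responses supply it? Can it be obtained when $\Sigma$ is unknown, unstructured and too large to estimate? We answer these questions for a scalar contrast.

**Connections with existing literature.** Response selection is also studied by Su et al. (2016), An and Zhang (2017) and Hu et al. (2023). It is well known that oracle properties need not hold uniformly (Leeb and Pötscher (2008)). Our aim is to find the bound that does.

A second literature removes latent factors from many responses with sparse effects; see Sun, Zhang and Owen (2012) and Wang et al. (2017). The latter establish oracle efficiency within a factor model. These papers allow the factors to be confounded with $X$, which we do not. On the other hand, we assume no factor model. The link between factors and widely spread weights goes back to Chamberlain (1983).

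For known $\Sigma$, whitening turns our problem into a sparse regression with Gram matrix $\Omega$. The program defining $V(t)$ is then of the type used for debiasing by Zhang and Zhang (2014) and Javanmard and Montanari (2014). Near-optimality of such programs over convex parameter sets is known from Donoho (1994) and Armstrong, Kolesár and Kwon (2020). For sparse sets, Cai and Guo (2017) give worst-case rates over random designs. Janková and van de Geer (2018) and van de Geer (2019) prove efficiency when a least favorable direction is itself sparse. Our lower bound allows that direction to be dense. It uses the idea of matching characteristic functions on an interval, as Cai and Jin (2010) and Kotekal and Gao (2024) do for the empirical null distribution.

**Outline of the paper.** Section 2 gives the efficiency bound for normal errors and its consequences for the three groups. Section 3 contains the main results, which concern unknown $\Sigma$. There we construct an estimator, find the exact order of the sample size needed to attain $V(t)$, and characterize the uniform oracle property under bounded eigenvalues. Section 4 works out two examples. Proofs are in the Supplementary Material at the end.

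## 2. Hidden Dynamic Responses and the Efficiency Bound

Let $\mathcal D$ index the responses that are declared dynamic. Let $\mathcal N$ be its complement, and put $q=|\mathcal N|$. The ancillary set is $\mathcal A=\{k\in\mathcal N:\Omega_{\mathcal D,k}\ne0\}$, of size $r_{\mathcal A}$, and the static set is $\mathcal S=\mathcal N\setminus\mathcal A$.

**Definition 1.** A response in $\mathcal N$ is a *hidden dynamic response* if its row of $\beta$ is nonzero. The class $\mathcal B(d)$ consists of all $(\alpha,\beta)$ with at most $d$ such responses.

The target is $\psi=a^T\beta_{\mathcal D}c$, where $\|a\|_2=1$ and $c\neq0$. Taking $\mathcal D=\{j\}$ covers any entry of a row-sparse $\beta$, so no prior knowledge of the dynamic set is required. For $x\in\mathbb R^r$, write $x_0=a^Tx_{\mathcal D}$. With $\varepsilon$ a generic error vector, we assume throughout that the responses are scaled so that

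$$\operatorname{var}(\varepsilon_k)\le1,\qquad k\in\{0\}\cup\mathcal N. \tag{2.1}$$

Let $\widetilde\beta$ be the ordinary least squares (OLS) estimator. Put $s^2=c^T(\mathbb X_c^T\mathbb X_c)^{-1}c$ and $\ell=\mathbb X_c(\mathbb X_c^T\mathbb X_c)^{-1}c/s$, a unit vector. Then

$$Z=\widetilde\beta c/s=\theta+\xi,\qquad \theta=\beta c/s,\qquad \xi=\sum_i\ell_i\varepsilon_i,\qquad \operatorname{var}(\xi)=\Sigma. \tag{2.2}$$

The maximum risk of an estimator is

$$R(\widehat\psi,d)=\sup_{\mathcal B(d)}s^{-2}E(\widehat\psi-\psi)^2 .$$

We write $R(d)$ for its infimum over all estimators when the errors are normal and $\Sigma$ is known.

**Definition 2.** Let $v(u)=\operatorname{var}(\varepsilon_0-u^T\varepsilon_{\mathcal N})$. The *variance profile* of $\Sigma$ is

$$V(t)=\min\{v(u):\|u\|_\infty\le1/t\},\qquad 0\le t\le\infty .$$

The profile is nondecreasing. Its endpoints are the two variances compared by Khare and Su (2024): the oracle variance $V(0)=a^T(\Sigma_{\mathcal D}-\Sigma_{\mathcal D,\mathcal A}\Sigma_{\mathcal A}^{-1}\Sigma_{\mathcal A,\mathcal D})a$ and the OLS variance $V(\infty)=a^T\Sigma_{\mathcal D}a$. The first theorem shows that the minimax risk follows the profile from one to the other.

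**Theorem 1.** *Let $1\le d\le q$ and $t\ge1$. For every $\Sigma$ satisfying* (2.1),

$$R(d)^{1/2}\le V(t)^{1/2}+\frac{5d\sqrt{\log(eq/d)}}{t}. \tag{2.3}$$

*If also $\Omega_{kk}\le K$ for all $k\in\mathcal N$, then, with an absolute constant $C$,*

$$R(d)\ge V(t)-\frac{CKt^2\log(ed)}{d^2}. \tag{2.4}$$

The condition on $\Omega_{kk}$ says that no auxiliary response is almost a linear function of the other responses. It allows dense precision matrices and diverging eigenvalues.

Both bounds have leading constant one, and the logarithms affect only the point at which $V$ is evaluated. Similar logarithms occur in the special cases treated by Collier, Comminges and Tsybakov (2017) and Kotekal and Gao (2024). We do not determine $R(d)$ when $V$ changes appreciably within this window. Corollary 1 shows that such values of $d$ are exceptional.

We next consider the roles of the three groups.

**Proposition 1.** *Let $V_{\mathcal S}$ be the profile computed without the ancillary responses.*

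1. *If the errors are normal and $r_{\mathcal A}\le d$, every estimator that discards the static responses has $R(\widehat\psi,d)\ge V(\infty)$.*
2. *$V_{\mathcal S}(t)^{1/2}\le V(t)^{1/2}+r_{\mathcal A}/t$.*
3. *$V(t)\ge V(\infty)-2\|\Sigma_{\mathcal N,\mathcal D}a\|_1/t$.*

Our upper bounds use $t\gg d$. Hence, when $r_{\mathcal A}\le d$, discarding the ancillary responses leaves them asymptotically unchanged, while discarding the static responses leaves no improvement on OLS. This reverses the conclusion that holds for $d=0$. Part 3 and (2.4) show that OLS is asymptotically minimax if $K$ and $\|\Sigma_{\mathcal N,\mathcal D}a\|_1$ are bounded and $d\to\infty$, however large the oracle gain.

The following limiting case explains the reversal.

**Proposition 2.** *Suppose that $\varepsilon_{\mathcal D}$ is fixed and $\varepsilon_{\mathcal N}$ consists of the first $q$ terms of a fixed infinite sequence, jointly normal with $\varepsilon_{\mathcal D}$. If $\mathcal T$ is the tail $\sigma$-field of the sequence, then*

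$$\lim_{d\to\infty}\lim_{q\to\infty}R(d)=\operatorname{var}(\varepsilon_0\mid\mathcal T).$$

Thus the oracle conditions on the neighbors of the dynamic responses. In this limit, a minimax procedure conditions only on what survives the removal of any finite set of responses.

## 3. Estimation with an Unknown Error Covariance

### 3.1. Construction of the estimator

We use a training sample of size $m$ and an estimation sample. For normal errors, both are the full sample and $m=n$. Otherwise they are disjoint, and $s$, $\ell$ and $Z$ are computed from the estimation sample, whose centered design is assumed to have rank $p$. Let $g_T(x)=\max\{-T,\min(x,T)\}$.

**Step 1.** Let $\mathbf R_0$ and $\mathbf R_{\mathcal N}$ be the training residuals from the OLS regressions of $a^TY_{\mathcal D}$ and $Y_{\mathcal N}$ on $X$. Solve the quadratic program

$$\widehat u\in\arg\min_{\|u\|_\infty\le1/t}\widehat v(u),\qquad \widehat v(u)=m^{-1}\|\mathbf R_0-\mathbf R_{\mathcal N}u\|_2^2. \tag{3.1}$$

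**Step 2.** Set

$$\widehat\psi=s\Big[Z_0-g_M\Big\{\sum_{k\in\mathcal N}\widehat u_k\,g_T(Z_k)\Big\}\Big]. \tag{3.2}$$

No response is selected. Step 1 spreads the adjustment over many responses, and the inner truncation in Step 2 limits the influence of each. The outer truncation serves only to control the risk on rare events.

We take $T=\log(eq/d)$ and $M=\Delta^{-1/4}$, where

$$\Delta=\Big\{\frac{(p+1)\Gamma^2}{m}\Big\}^{1/3}+\frac{d\log(eq/d)}{t}+\frac qt\sum_i\ell_i^4,\qquad \Gamma=1+\min\Big(\sqrt q,\frac qt\Big). \tag{3.3}$$

For normal errors, the last term of $\Delta$ is omitted.

### 3.2. Theoretical properties

Apart from (2.1), the only condition on the error distribution is

$$E(w^T\varepsilon)^4\le\kappa\,(w^T\Sigma w)^2\quad\text{for all }w\in\mathbb R^r. \tag{3.4}$$

This holds for normal errors, and for any linear transformation of independent centered variables with bounded kurtosis.

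**Theorem 2.** *Assume* (2.1) *and* (3.4)*. Let $1\le d\le q$ and $\Delta\le1$.*

1. *With a constant depending only on $\kappa$,*
$$R(\widehat\psi,d)\le V(t)+C_\kappa\Delta^{1/4}.$$
2. *Suppose that $\kappa$ is fixed, $\Delta\to0$ and $V(t)$ is bounded away from zero. For nonnormal errors, suppose also that $\sum_i\ell_i^4\to0$. Then, uniformly over $\mathcal B(d)$ and over such error distributions,*
$$\frac{\widehat\psi-\psi}{s\,\widehat v(\widehat u)^{1/2}}\xrightarrow{d}N(0,1).$$

We have not tried to optimize the exponents. From now on, $p$ is fixed and $n\to\infty$. For normal errors, $\Delta\to0$ precisely when

$$d\log(eq/d)=o(t) \tag{3.5}$$

and

$$\min(q,q^2/t^2)=o(n). \tag{3.6}$$

The same two conditions suffice for nonnormal errors if the predictors are sampled from a fixed nondegenerate distribution with finite fourth moments. Indeed, train on the first $m$ observations, with $\Gamma^2\ll m\ll n$. Almost surely, splitting changes $s$ by a factor $1+o(1)$ and $\sum\ell_i^4=O(1/n)$. Also, $q/t\le\Gamma^2$.

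Theorem 2 involves no sparsity, incoherence or eigenvalue condition on $\Omega$, and no minimum signal size. It does not even require $\log q=o(n)$. Together with Theorem 1, it gives a comparison with the best procedure that knows $\Sigma$.

**Corollary 1.** *Suppose that the errors are normal, $\max_{k\in\mathcal N}\Omega_{kk}$ is bounded, $q\to\infty$ and $\log q\le d\le q$. Put $W(d)=V(d\log^2q)-V(d/\log q)$. Then $|R(d)-V(d)|\le W(d)+o(1)$. If $\min(q,q^2/d^2)=o(n)$, the estimator with $t=d\log^2q$ satisfies*

$$R(\widehat\psi,d)\le R(d)+W(d)+o(1).$$

*Moreover, for every $\Sigma$,*

$$\int_0^1W(q^x)\,dx\le\frac{3\log\log q}{\log q}.$$

Write $d=q^x$. For each sequence of covariance matrices in the corollary, $W(d)\to0$ outside a set of exponents $x$ of vanishing measure. At all other exponents that meet the sample size condition, $\widehat\psi$ is asymptotically minimax, including the constant.

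### 3.3. The required sample size in a high-dimensional setting

No other estimator can weaken (3.6). Let $\mathcal C$ be the set of covariance matrices that satisfy (2.1) and have $\Omega_{kk}\le3$ for $k\in\mathcal N$.

**Theorem 3.** *Suppose that the errors are normal, $1\le d\le q$, and* (3.5) *holds. Consider estimators that do not depend on $\Sigma$.*

1. *Some estimator satisfies $R(\widehat\psi,d)\le V(t)+o(1)$ uniformly over $\mathcal C$ if and only if* (3.6) *holds. If* (3.6) *fails, no estimator satisfies $R(\widehat\psi,d)\le R(d)+o(1)$ uniformly over $\mathcal C$.*
2. *If $\min(q,q^2/t^2)/n\to\infty$, then for every estimator there are $\Sigma\in\mathcal C$ with*
$$V(\infty)=1,\qquad R(d)\le\tfrac12+o(1),\qquad R(\widehat\psi,0)\ge1-o(1).$$

When $q\ge n$, condition (3.6) reads $t\gg q/\sqrt n$. In terms of the profile, and up to logarithms, not knowing $\Sigma$ therefore costs as much as $q/\sqrt n$ hidden dynamic responses. An investigator who already guards against more than this number loses nothing further.

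### 3.4. The uniform oracle property under bounded eigenvalues

Under bounded eigenvalues, as assumed by Khare and Su (2024), the logarithms disappear. Let $b=\Sigma_{\mathcal N}^{-1}\Sigma_{\mathcal N,\mathcal D}a$ be the vector of oracle weights. It is supported on $\mathcal A$.

**Theorem 4.** *Suppose that the errors are normal, the eigenvalues of $\Sigma$ lie in $[1/K,1]$ with $K$ fixed, and $q\ge d\to\infty$.*

1. *If $t=o(d)$, then $R(d)\ge V(t)-o(1)$. If $d=o(t)$, then $R(d)\le V(t)+o(1)$.*
2. *We have $R(d)-V(0)\to0$ if and only if*
$$\sum_{k\in\mathcal A}b_k^2\,1\{d|b_k|>\delta\}\to0\quad\text{for every }\delta>0. \tag{3.7}$$
3. *Let $d=o(t)$ and $\Lambda^2\log q=o(n)$. Add the constraint $\|u\|_1\le\Lambda$ to* (3.1)*, and choose $T$ and $M$ as in Section* S5*. Then, uniformly over such $\Sigma$ with $Kr_{\mathcal A}\le\Lambda^2$,*
$$R(\widehat\psi,d)\le V(0)+\sum_kb_k^2\,1\{t|b_k|>1\}+o(1).$$

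The oracle gain is $V(\infty)-V(0)=b^T\Sigma_{\mathcal N}b\le\|b\|_2^2$. If it is bounded away from zero, (3.7) forces $r_{\mathcal A}/d^2\to\infty$. This is also sufficient when the weights $b_k$, $k\in\mathcal A$, have equal magnitude. In that case, part 3 attains the oracle variance with unknown $\Sigma$ throughout the range $d^2\ll r_{\mathcal A}\ll n/\log q$.

## 4. Examples

### 4.1. A sparse graphical model

Place the responses on a tree of depth $H\to\infty$ in which each internal vertex has $B\ge2$ children. The root forms $\mathcal D$ and has a standard normal error. The error of a child is $\rho$ times that of its parent plus independent $N(0,1-\rho^2)$ noise. Here $B$ and $\rho\in(0,1)$ are fixed, so the diagonal of $\Omega$ is bounded. The children of the root are ancillary, and all later generations are static.

The sum of the errors in generation $j$, divided by $(B\rho)^j$, equals $\varepsilon_0$ plus independent noise of variance

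$$v_j=(1-\rho^2)\sum_{l=1}^j(B\rho^2)^{-l}.$$

By symmetry and the Markov property, the variance of $\varepsilon_0$ given generations $j,\dots,H$ is $v_j/(1+v_j)$. This increases to

$$v_*=\min\Big\{1,\frac{1-\rho^2}{(B-1)\rho^2}\Big\}.$$

Deleting a fixed number of initial generations changes $V(t)^{1/2}$ by $O(1/t)$. The best predictor from the leaves has weights at most $(B\rho)^{-H}$. Hence $V(t)\to v_*$ when $1\ll t\le(B\rho)^H$, and $\liminf V(t)\ge v_*$ whenever $t\to\infty$. A uniform gain as $d\to\infty$ therefore requires $B\rho^2>1$, the threshold of Kesten and Stigum (1966).

For instance, take $B=10$, $\rho^2=1/2$ and $q\asymp n^3$, and let $d\to\infty$ with $d\le q^{0.8}$. Then $(B\rho)^H\gg q^{0.84}$, and our results give the following limits.

| Setting | Limiting risk |
|---|---|
| OLS | $1$ |
| Best estimator that discards the static responses | $1$ |
| Best estimator with $\Sigma$ known | $1/9$ |
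| Estimator (3.2) with $t=q^{0.84}$, with or without the ancillary responses | $1/9$ |
| Oracle, with no hidden dynamic responses | $1/11$ |

### 4.2. A factor model

Let $\varepsilon_0=\rho F+(1-\rho^2)^{1/2}\eta_0$ and $\varepsilon_k=\lambda F+(1-\lambda^2)^{1/2}\eta_k$, where $F$ and the $\eta_k$ are independent standard normal variables. Suppose that $\rho\in(0,1)$ is fixed, $0<\lambda\le1/2$ and $q\lambda^2\to\infty$.

The weights $u_k=\rho/(q\lambda)$ show that $V(t)\to1-\rho^2$ for $t\le q\lambda$. Proposition 1 gives $V(t)\to1$ for $t\gg q\lambda$. Thus $R(d)\to1-\rho^2$ if $d\log(eq/d)=o(q\lambda)$, while $R(d)\to1$ if $q\lambda\sqrt{\log(ed)}=o(d)$.

For fixed $\lambda$ and any $d=o(q)$, we can choose $t=o(q)$ satisfying (3.5) and (3.6). The estimator then attains the factor-adjusted variance $1-\rho^2$ without fitting a factor model, at any relative growth of $q$ and $n$.

## Supplementary Material

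Constants $C$ may change from line to line.

### S1. Preliminaries and proofs of the propositions

For lower bounds, we restrict attention to the submodel in which the $n\times r$ matrix of means is $\ell\theta^T$. It corresponds to $\beta=\theta c^T(\mathbb X_c^T\mathbb X_c)^{-1}/s$, whose nonzero rows are indexed by the support of $\theta$, and it has $\psi/s=\theta_0$. Under normality, a rotation turns the data into $Z\sim N(\theta,\Sigma)$ and $n-1$ independent $N(0,\Sigma)$ vectors. If $\Sigma$ is known, the latter only provide randomization.

For upper bounds, put $Q_T(u)=\sum_{k\in\mathcal N}u_k\{\xi_k-g_T(\xi_k)\}$. The difference $g_T(Z_k)-g_T(\xi_k)$ vanishes when $\theta_k=0$, and is always at most $2T$ in absolute value. Therefore, on $\mathcal B(d)$ and for $\|u\|_\infty\le1/t$,

$$\Big|\sum_ku_kg_T(Z_k)-u^T\xi_{\mathcal N}\Big|\le\frac{2dT}{t}+|Q_T(u)|. \tag{S.1}$$

For normal errors, (2.1) gives, with $\varphi$ the standard normal density,

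$$E\{\xi_k-g_T(\xi_k)\}^2\le2\int_0^\infty x^2\varphi(x+T)\,dx\le e^{-T^2/2}. \tag{S.2}$$

**Proof of Proposition 1.** Recall that generalized least squares is minimax for a linear functional of a normal mean ranging over a linear subspace. If $r_{\mathcal A}\le d$, the mean of $Z_{\mathcal D\cup\mathcal A}$ is unrestricted, which proves part 1. For part 2, set the ancillary coordinates of an optimal $u$ to zero and apply Minkowski's inequality. Part 3 follows from $v(u)\ge V(\infty)-2u^T\Sigma_{\mathcal N,\mathcal D}a$. ∎

**Proof of Proposition 2.** The inner limit exists because $R(d)$ is nonincreasing in $q$. Leaving the first $d$ auxiliary means unrestricted gives $R(d)\ge\operatorname{var}(\varepsilon_0\mid\varepsilon_k,\,k>d)$. By reverse martingale convergence, this tends to $\operatorname{var}(\varepsilon_0\mid\mathcal T)$.

By normality, $F=E(\varepsilon_0\mid\mathcal T)$ lies in the closed linear span of every tail of the sequence. Given $\delta>0$, we can thus find $2d+1$ finite linear combinations with disjoint supports, each within $\delta$ of $F$ in $L^2$. Apply them to $Z$ and subtract their median from $Z_0$. At least $d+1$ of them involve no hidden dynamic response, and the median lies between the smallest and largest of these. The root risk is therefore at most $\operatorname{var}(\varepsilon_0\mid\mathcal T)^{1/2}+\delta\sqrt{2d+1}$ for large $q$. Let $\delta\to0$. ∎

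### S2. Proof of Theorem 1

For (2.3), use $Z_0-\sum_ku_kg_T(Z_k)$, with $u$ attaining $V(t)$ and $T=2\sqrt{\log(eq/d)}$. By (S.2), the $L^2$ norm of $Q_T(u)$ is at most $(q/t)e^{-T^2/4}\le d/t$. Now apply (S.1).

For (2.4), we imitate a dense shift of the mean by a random sparse one. Let $\phi$ be the $N(0,\Sigma)$ density. For a finite signed measure $\mu$ on $\mathbb R$, let $\mu_k$ be its copy on the $k$th coordinate axis, and define

$$\operatorname{err}(h,\mu)=\Big\|\sum_{k\in\mathcal N}h_k(\mu_k*\phi+\partial_k\phi)\Big\|_{L^1}.$$

**Lemma 1.** *Let $\mu$ have total mass zero and total variation $\omega$. Let $L>0$, and let $h\in\mathbb R^r$ satisfy $a^Th_{\mathcal D}=1$. If $N$ is Poisson with mean $L\omega\|h_{\mathcal N}\|_1$, then*

$$R(d)\ge\Big(h^T\Omega h+\frac{\pi^2}{L^2}\Big)^{-1}-2L^3\operatorname{err}(h,\mu)-4L^2P(N>d).$$

*Proof.* Put $\nu_0=L\sum_{k\in\mathcal N}|h_k||\mu_k|$ and $\nu_1=\sum_{k\in\mathcal N}h_k\mu_k$. For $|x|\le L$, the measure $\nu_0+x\nu_1$ is nonnegative and has total mass $EN$. Consider the compound Poisson law

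$$\Pi_x=e^{-EN}\sum_{j\ge0}(\nu_0+x\nu_1)^{*j}/j!.$$

Let $\theta_{\mathcal D}=xh_{\mathcal D}$, and draw $\theta_{\mathcal N}$ from $\Pi_x$. Then $\theta_0=x$. Each jump changes one coordinate, so $\theta_{\mathcal N}$ has more than $d$ nonzero coordinates with probability at most $P(N>d)$.

Let $f_x$ be the resulting density of $Z$, and let $\bar h$ be $h$ with its coordinates in $\mathcal D$ set to zero. Then $f_x(z+xh)=(\Pi_x*\phi)(z+x\bar h)$. Termwise differentiation gives $\partial_x\Pi_x=\Pi_x*\nu_1$ in total variation. Hence, in $L^1$,

$$\partial_x\{f_x(z+xh)\}=\{\Pi_x*(\nu_1*\phi+\bar h^T\nabla\phi)\}(z+x\bar h).$$

The right side has norm at most $\operatorname{err}(h,\mu)$. Integrating in $x$ yields

$$\|f_x-f_0(\cdot-xh)\|_{L^1}\le L\operatorname{err}(h,\mu). \tag{S.3}$$

Take any estimator of $\theta_0$ and truncate it to $[-L,L]$. For $|x|\le L$, this does not increase the loss and bounds it by $4L^2$. Its risk under $f_x$ is at most the original maximum risk plus $4L^2P(N>d)$. By (S.3), passing to $f_0(\cdot-xh)$ adds at most $2L^3\operatorname{err}(h,\mu)$.

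An observation from $f_0(\cdot-xh)$ is an $N(xh,\Sigma)$ vector plus independent noise whose law does not depend on $x$. Give $x$ the density $L^{-1}\cos^2\{\pi x/(2L)\}$ on $[-L,L]$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by the reciprocal of the sum of the model and prior Fisher informations. For the normal family and this prior, they are $h^T\Omega h$ and $\pi^2/L^2$. ∎

*Choice of $h$.* Let $u$ attain $V(t)$, and let $w$ have blocks $w_{\mathcal D}=a$ and $w_{\mathcal N}=-u$. Optimality over the box gives $u_k(\Sigma w)_k=|(\Sigma w)_k|/t$ for $k\in\mathcal N$. With $\varrho=a^T(\Sigma w)_{\mathcal D}$, it follows that

$$0<V(t)=w^T\Sigma w=\varrho-\|(\Sigma w)_{\mathcal N}\|_1/t.$$

Thus $h=\Sigma w/\varrho$ satisfies

$$a^Th_{\mathcal D}=1,\qquad h^T\Omega h\le1/V(t),\qquad\|h_{\mathcal N}\|_1\le t. \tag{S.4}$$

*Choice of $\mu$.* We use the measure in the differentiation formula of Boas (1937),

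$$\mu=\sum_{j\in\mathbb Z}\frac{(-1)^j\omega}{\pi^2(j+1/2)^2}\,\delta_{\pi(j+1/2)/\omega}.$$

It is odd and has total variation $\omega$. Its Fourier transform $\int e^{iyz}\mu(dz)$ is $i$ times the Fourier series of the triangular wave $\operatorname{tri}(y)$. This wave has period $4\omega$ and slopes $\pm1$, and it equals $y$ on $[-\omega,\omega]$.

The function $F=\mu*\varphi+\varphi'$ therefore has Fourier transform $\widehat F(y)=i\{\operatorname{tri}(y)-y\}e^{-y^2/2}$. The factor in braces is 2-Lipschitz and vanishes on $[-\omega,\omega]$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\|F\|_{L^1}\le C(\|\widehat F\|_{L^2}+\|\widehat F'\|_{L^2})\le Ce^{-\omega^2/4}.$$

If $\varphi$ is replaced by the $N(0,1/K)$ density, rescaling gives the bound $C\sqrt Ke^{-\omega^2/(4K)}$.

Since $\Omega_{kk}\le K$, subtracting $1/K$ from the $k$th diagonal entry of $\Sigma$ leaves a positive-semidefinite matrix. So $\phi$ is the convolution of a probability measure with $N(0,1/K)$ noise along the $k$th axis. Applying this separately for each $k$ gives

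$$\operatorname{err}(h,\mu)\le Ct\sqrt K\,e^{-\omega^2/(4K)}.$$

*Conclusion.* Note that $K\ge1$ by (2.1). Take $\omega=5\sqrt{K\log(ed)}$ and $L=d/(e^2\omega t)$. Then $EN\le d/e^2$, so $P(N>d)\le(eEN/d)^d\le e^{-d}$. Also $L\le Lt\sqrt K\le d$. The last two terms in Lemma 1 are therefore at most $Cd^{-3}+4d^2e^{-d}\le Cd^{-2}$. Since $V(t)\le1$, the first term is at least $V(t)-\pi^2/L^2$. This proves (2.4). ∎

### S3. Proofs of Theorem 2 and Corollary 1

Write $\varepsilon_i(u)=a^T\varepsilon_{i,\mathcal D}-u^T\varepsilon_{i,\mathcal N}$. The next lemma uses a one-sided truncation argument in the spirit of Mendelson (2015).

**Lemma 2.** *Assume* (2.1) *and* (3.4)*. Let $\mathcal U$ be a compact convex set containing zero. Let $u^*$ and $\widehat u$ minimize $v$ and $\widehat v$ over $\mathcal U$, and put $\mathcal W=\{u\in\mathcal U:v(u)\le2\}$. Suppose that $\Gamma\ge1$ satisfies*

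$$E\sup_{u\in\mathcal W}\Big\{\sum_{i=1}^mo_i\varepsilon_i(u)\Big\}^2\le2\Gamma^2\quad\text{for every unit vector }o, \tag{S.5}$$

*and that $\eta=\{(p+1)\Gamma^2/m\}^{1/3}\le1$. Then there is a function $U\ge0$ of the training residuals, with $EU\le C_\kappa\eta$, such that on $\{U<1\}$ both $v(\widehat u)$ and $\widehat v(\widehat u)$ are within $U$ of $v(u^*)$.*

*Proof.* Set

$$U=\sup_{u\in\mathcal W}\{v(u)-\widehat v(u)\}_++\{\widehat v(u^*)-v(u^*)\}_+ .$$

Forming residuals removes a projection of rank at most $p+1$. Hence $\widehat v(u)=m^{-1}\sum_i\varepsilon_i(u)^2-D(u)$, where $D\ge0$ and, by (S.5), $E\sup_{\mathcal W}D\le2\eta^3$. In particular, the second term of $U$ has mean at most $\sqrt{\kappa/m}\le\sqrt\kappa\,\eta$.

Let $\chi(x)=\min(x^2,1/\eta)$. On $\mathcal W$, condition (3.4) gives $v(u)-E\chi\{\varepsilon_1(u)\}\le4\kappa\eta$. The function $\chi$ is $2\eta^{-1/2}$-Lipschitz and vanishes at zero. With independent random signs $\sigma_i$, symmetrization and contraction (Ledoux and Talagrand (1991, Theorem 4.12)) give

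$$E\sup_{\mathcal W}\Big|\frac1m\sum_i\chi\{\varepsilon_i(u)\}-E\chi\{\varepsilon_1(u)\}\Big|\le\frac{8}{\sqrt\eta}\,E\sup_{\mathcal W}\Big|\frac1m\sum_i\sigma_i\varepsilon_i(u)\Big|\le12\eta.$$

The last step applies (S.5) conditionally on the signs. Since $x^2\ge\chi(x)$, these bounds show that $EU\le C_\kappa\eta$.

Suppose that $U<1$. If $v(\widehat u)>2$, the segment from $u^*$ to $\widehat u$ contains a point $u$ with $v(u)=2$. By convexity, $\widehat v(u)\le\widehat v(u^*)$. This gives $2\le v(u^*)+U<2$, a contradiction. Thus $\widehat u\in\mathcal W$. Both conclusions now follow from the definition of $U$ and the inequalities $v(u^*)\le v(\widehat u)$ and $\widehat v(\widehat u)\le\widehat v(u^*)$. ∎

**Proof of Theorem 2.** Constants may depend on $\kappa$. We first verify (S.5) for the box $\|u\|_\infty\le1/t$. Let $\zeta=\sum_io_i\varepsilon_i$. The supremum of $(\zeta_0-u^T\zeta_{\mathcal N})^2$ over $\mathcal W$ is at most twice the squared Mahalanobis norm of $(\zeta_0,\zeta_{\mathcal N})$, so its mean is at most $2(q+1)$. It is also at most $(|\zeta_0|+\|\zeta_{\mathcal N}\|_1/t)^2$, whose mean is at most $(1+q/t)^2$. Hence Lemma 2 applies with $\Gamma$ as in (3.3).

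Let $\mathcal G=\{U<1\}$, so that $P(\mathcal G^c)\le C\Delta$. In both sampling schemes, $\xi$ is independent of the training residuals. Thus $G=\xi_0-\widehat u^T\xi_{\mathcal N}$ satisfies

$$E(G^21_{\mathcal G})=E\{v(\widehat u)1_{\mathcal G}\}\le V(t)+C\Delta. \tag{S.6}$$

Next, write $\xi_k=\xi_k'+\xi_k''$, where $\xi_k'$ is the centered sum of the variables $\ell_i\varepsilon_{ik}1\{|\ell_i\varepsilon_{ik}|\le1\}$. By (3.4), $E|\xi_k''|\le2\kappa\sum_i\ell_i^4$. The inequality $e^x\le1+x+2x^2$ for $|x|\le2$ gives $Ee^{\pm\xi_k'}\le e^2$. Therefore

$$E(|\xi_k|-T)_+\le2e^{2-T}+2\kappa\sum_i\ell_i^4.$$

For normal errors, $Ee^{\pm\xi_k}\le e^{1/2}$, and the last term is unnecessary. Put $A=\sum_k\widehat u_kg_T(Z_k)$ and $S=\xi_0-A-G$. Since $|Q_T(\widehat u)|\le t^{-1}\sum_k(|\xi_k|-T)_+$, inequality (S.1) yields

$$E(|S|1_{\mathcal G})\le C\Delta. \tag{S.7}$$

The standardized error is $(\widehat\psi-\psi)/s=\xi_0-g_M(A)$. Because $g_M$ is 1-Lipschitz and bounded by $M$,

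$$|\xi_0-g_M(A)|\le(|\xi_0|-M)_++2M1_{\mathcal G^c}+|G|1_{\mathcal G}+\min(2M,|S|)1_{\mathcal G}.$$

We have $E\xi_0^4\le\kappa+3$ and $\min(2M,|S|)^2\le2M|S|$. By (S.6) and (S.7), the $L^2$ norm of the right side is at most

$$C/M+CM\Delta^{1/2}+\{V(t)+C\Delta\}^{1/2}+C(M\Delta)^{1/2}.$$

With $M=\Delta^{-1/4}$, this is at most $V(t)^{1/2}+C\Delta^{1/4}$, which proves part 1.

For part 2, take any sequence of parameters and distributions satisfying the conditions. Then $S=o_P(1)$, $A=O_P(1)$ and $M\to\infty$, so the standardized error is $G+o_P(1)$. Given the training residuals, $G/v(\widehat u)^{1/2}$ is standard normal if the errors are normal. Otherwise it is a standardized sum of independent variables whose fourth moments sum to at most $\kappa\sum\ell_i^4\to0$, and Lyapunov's theorem applies. Finally, Lemma 2 gives $\widehat v(\widehat u)/v(\widehat u)\to1$ in probability. ∎

**Proof of Corollary 1.** Theorem 1 gives $V(d/\log q)-o(1)\le R(d)\le V(d\log^2q)+o(1)$. Theorem 2 gives the same upper bound for $R(\widehat\psi,d)$. The function $x\mapsto V(q^x)$ is nondecreasing with values in $[0,1]$. Its increment over a moving window integrates to at most the length of the window, which here is $3\log\log q/\log q$. ∎

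### S4. Proof of Theorem 3

Sufficiency follows from Theorem 2. For the converse, let $J=\lfloor\min\{q,q^2/(4t^2)\}\rfloor$. If (3.6) fails, $J/n$ is bounded away from zero along a subsequence, to which we restrict attention.

Form $J$ disjoint groups in $\mathcal N$, each of size $n_0=\lfloor q/J\rfloor\ge q/(2J)$. Give the errors in $\mathcal N$ unit variances, correlation $1/2$ within groups, and correlation zero otherwise. Let $F_j$ be the sum over group $j$ divided by $\{n_0(n_0+1)/2\}^{1/2}$. The $F_j$ are independent standard normal variables. For $\sigma\in\{-1,1\}^J$, set

$$\varepsilon_0=\frac{\rho}{\sqrt J}\sum_{j=1}^J\sigma_jF_j+\eta_0,\qquad\rho^2=\min\Big(\frac12,\frac J{4n}\Big),$$

where $\eta_0\sim N(0,1/2)$ is independent of $\varepsilon_{\mathcal N}$. The components of $\varepsilon_{\mathcal D}$ orthogonal to $a$ are independent standard normal noise.

The oracle weights satisfy

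$$|b_k|\le\frac{\sqrt2\rho}{n_0\sqrt J}\le\frac{2\sqrt J}{q}\le\frac1t .$$

Hence $V(t)=1/2$, and (2.3) gives $R(d)\le1/2+o(1)$. Also, $\Omega_{\mathcal N}=\Sigma_{\mathcal N}^{-1}+2bb^T$, with $\Sigma_{\mathcal N}\succeq I/2$ and $b_k^2\le1/2$. So every matrix in this family belongs to $\mathcal C$.

In the submodel of Section S1, take $\theta_{\mathcal N}=0$ and $\theta_{\mathcal D}=a\theta_0$. Let $\sigma$ be uniform and, independently, let $\theta_0\sim N(0,\tau^2)$. Estimating $\theta_0$ is equivalent to predicting $\xi_0=Z_0-\theta_0$.

As $\tau\to\infty$, the joint law of $Z_0$, $\xi$ and the $n-1$ noise vectors is within $o(1)$ in total variation of a law under which $Z_0$ is independent of the rest. Truncating both $\xi_0$ and its prediction at a fixed level does not increase the loss, and makes it bounded. Let $\tau$, and then this level, tend to infinity. It follows that the worst risk over the family is at least the Bayes risk for predicting $\xi_0$ from $\xi_{\mathcal N}$ and the noise vectors. Since $\xi_{\mathcal N}$ is independent of $\sigma$ and of those vectors, this Bayes risk equals

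$$\frac12+\frac{\rho^2}{J}\sum_{j=1}^JE\operatorname{var}(\sigma_j\mid\text{noise vectors}).$$

Revealing the other signs can only decrease the $j$th term. Given these signs and the observed values of $\varepsilon_{\mathcal N}$, a sufficient statistic is $\sqrt\gamma\,\sigma_j+\zeta$. Here $\zeta$ is standard normal, and $\gamma=(2\rho^2/J)\sum_{i=1}^{n-1}F_{ij}^2$. The expected posterior variance given $\gamma$ is

$$1-E\tanh(\gamma+\sqrt\gamma\,\zeta)\ge1-\gamma,$$

because $\tanh$ is odd and 1-Lipschitz. Consequently,

$$\max_\sigma R(\widehat\psi,0)\ge\frac12+\rho^2\Big(1-\frac{2\rho^2n}{J}\Big)\ge\frac12+\frac{\rho^2}{2}.$$

Since $\rho$ is bounded away from zero and $R(\widehat\psi,d)\ge R(\widehat\psi,0)$, part 1 follows. If $J/n\to\infty$, then eventually $\rho^2=1/2$ and $V(\infty)=1$, and the middle expression tends to one. This proves part 2. ∎

### S5. Proof of Theorem 4

Constants may depend on $K$. The eigenvalue condition gives $v(u)\ge(1+\|u\|_2^2)/K$ and $\|b\|_2^2\le K$. We first sharpen two earlier estimates.

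Let $P$ be the correlation matrix of $\xi_{\mathcal N}$. By Schur's inequality, each Hadamard power of $P$ has operator norm at most $\|P\|\le K$. Expanding the centered functions $\xi_k-g_T(\xi_k)$ in Hermite polynomials and using (S.2), we obtain

$$EQ_T(u)^2\le K\|u\|_2^2\,e^{-T^2/2}\le K^2v(u)\,e^{-T^2/2}. \tag{S.8}$$

Next, for $0<\tau\le1$, let

$$\mu=\frac{8(\delta_\tau-\delta_{-\tau})-(\delta_{2\tau}-\delta_{-2\tau})}{12\tau}.$$

Its total variation is $\omega=3/(2\tau)$. Its moments satisfy $m_1=1$, $m_0=m_2=m_3=m_4=0$ and $|m_j|\le3(2\tau)^{j-1}$. Define

$$f_k(z)=\frac{(\mu_k*\phi+\partial_k\phi)(z)}{\phi(z)}=\int e^{y(\Omega z)_k-y^2\Omega_{kk}/2}\mu(dy)-(\Omega z)_k.$$

The normal moment generating function gives $\int f_kf_l\,\phi=\sum_{j\ge5}m_j^2\Omega_{kl}^j/j!$. The $j$th Hadamard power of $\Omega$ has norm at most $K^j$. By the Cauchy–Schwarz inequality,

$$\operatorname{err}(h,\mu)\le C\tau^4\|h_{\mathcal N}\|_2. \tag{S.9}$$

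*Part 1.* Suppose that $t=o(d)$. By monotonicity, we may assume that $t>0$. Take $h$ from (S.4), so that $\|h\|_2^2\le h^T\Omega h\le K$. For fixed $L$ and $\tau$, the Poisson mean in Lemma 1 is $o(d)$. Hence

$$\liminf\{R(d)-V(t)\}\ge-\pi^2/L^2-CL^3\tau^4.$$

Let $\tau\to0$ and then $L\to\infty$. If instead $d=o(t)$, use the estimator of Section S2 with $T=\log(et/d)$, and apply (S.1) and (S.8).

*Part 2.* Let $b^{(t)}$ have coordinates $b_k1\{t|b_k|\le1\}$. Then

$$V(t)\le v(b^{(t)})\le V(0)+\sum_kb_k^2\,1\{t|b_k|>1\}. \tag{S.10}$$

Under (3.7), a diagonal argument gives $t\gg d$ for which the sum tends to zero. Since $R(d)\ge R(0)=V(0)$, sufficiency follows from part 1.

Suppose that (3.7) fails. Then, for some $\delta>0$ and along a subsequence, the set $\mathcal I=\{k:d|b_k|>\delta\}$ has $\|b_{\mathcal I}\|_2^2\ge\delta$. For a large constant $L$, put $\gamma=2\pi^2/L^2$ and

$$h_k=\gamma\,b_k1\{k\in\mathcal I\}/\|b_{\mathcal I}\|_2^2,\qquad k\in\mathcal N.$$

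Then $b^Th_{\mathcal N}=\gamma$, $\|h_{\mathcal N}\|_1\le\gamma d/\delta$ and $\|h_{\mathcal N}\|_2^2\le\gamma^2/\delta$. Complete $h$ by

$$h_{\mathcal D}=\Sigma_{\mathcal D,\mathcal N}\Sigma_{\mathcal N}^{-1}h_{\mathcal N}+(1-\gamma)\Omega_{\mathcal D}^{-1}a/V(0).$$

Since $V(0)=a^T\Omega_{\mathcal D}^{-1}a$, we have $a^Th_{\mathcal D}=1$. As $1/K\le V(0)\le1$, for large $L$,

$$h^T\Omega h+\frac{\pi^2}{L^2}=\frac{(1-\gamma)^2}{V(0)}+h_{\mathcal N}^T\Sigma_{\mathcal N}^{-1}h_{\mathcal N}+\frac\gamma2\le\frac1{V(0)}-\gamma.$$

The first term in Lemma 1 is thus at least $V(0)+\gamma/K^2$.

Take $\tau=3L\gamma/\delta=6\pi^2/(\delta L)$. The Poisson mean is then at most $d/2$, so $P(N>d)\to0$. By (S.9), $2L^3\operatorname{err}(h,\mu)\le C_\delta\gamma/L$. For a sufficiently large fixed $L$, we conclude that $R(d)\ge V(0)+\gamma/(2K^2)-o(1)$ along the subsequence.

*Part 3.* Take $T=\log(et/d)$ and $M=\Delta^{-1/4}$, where now

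$$\Delta=\Big[\frac{(p+1)\{1+\Lambda^2\log(2q)\}}{n}\Big]^{1/3}+\frac{dT}{t}\to0.$$

For $\zeta\sim N(0,\Sigma)$, we have $E\|\zeta_{\mathcal N}\|_\infty^2\le C\log(2q)$. So (S.5) holds on the new constraint set with $\Gamma^2=C\{1+\Lambda^2\log(2q)\}$. On $\mathcal G$, we have $v(\widehat u)\le2$. Applying (S.8) conditionally on the residuals, and using $e^{-T^2/4}\le Cd/t$, gives (S.7).

The rest of the proof of Theorem 2 is unchanged. It bounds the risk by the minimum of $v$ over the constraint set plus $C\Delta^{1/4}$. Since $\|b^{(t)}\|_1\le\sqrt{Kr_{\mathcal A}}\le\Lambda$, the vector $b^{(t)}$ is feasible, and (S.10) completes the proof. ∎
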